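# An all-or-nothing lower bound for ASP encodings of defeasible reasoning in random weighted knowledge bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted knowledge bases with typicality represent multilayer perceptrons, and Answer Set Programming (ASP) encodings have answered defeasible queries on random networks with search spaces of size up to $10^{80}$. This paper shows how far these encodings can scale on conflict-driven solvers that propagate weighted sums natively, without atoms for partial sums. Consider a fully connected network of fixed depth with $d$ inputs, a fixed number $n+1$ of truth degrees, polynomial width at least $d$, and independent centred Gaussian or uniform hidden weights. With high probability, for every query mentioning at most $\sqrt d$ nodes, the solver's proof of optimality either can ignore all hidden weights or needs $(n+1)^d\exp(-O(d^{3/4}\ln^{1/4}d))$ nogoods. The latter is almost the whole search space. The bound uses no complexity assumption, and the exponent $3/4$ is optimal for Gaussian weights and $n\ge3$. We also separate the propagator, base and order encodings exponentially.

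## 1 Introduction

A typicality inclusion $\mathbf T(C)\sqsubseteq D$ states that the most typical members of a concept $C$ belong to $D$. Once such inclusions carry weights, a multilayer perceptron can be read as a knowledge base (KB), with a concept for each node and an inclusion for each edge. Over finitely many truth degrees, properties of the network become questions of $\varphi$-coherent entailment (Giordano and Theseider Dupré 2022).

Alviano, Giordano and Theseider Dupré (2023) proved this problem $\mathrm P^{\mathrm{NP}[\log]}$-complete and gave four ASP encodings. These combine a base or an order representation of degrees with either a custom propagator or weight constraints. On random fully connected networks, the order encoding with weight constraints solved between 50% and 70% of the instances with 20, 40 and 80 inputs alike. The authors also observed that their propagator misses inexpensive inferences. Worst-case completeness does not say which random instances are within reach, or how much a better propagator could gain.

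This paper addresses both questions by counting the nogoods that a solver must obtain from the network before it can declare an answer set optimal (Section 2). On almost all networks with independent centred weights, a proof for a short query that needs the hidden weights at all needs $(n+1)^{d-o(d)}$ nogoods, where $(n+1)^d$ is the number of input vectors. This holds for every propagator that treats one node at a time. For the query used in the experiments, an exponential bound remains even if any $o(d/\ln d)$ nodes may be treated jointly and exactly (Section 3).

For Gaussian networks with the proportions used in the experiments, that query almost always needs no nogood at all. After a change to the output bias alone it needs almost the whole search space, and the lower bound is then tight up to a logarithmic factor in its second-order term (Section 4). Finally, the ranking of the encodings found experimentally corresponds to exponential separations, already for a single neuron (Section 5).

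The bounds concern solvers that handle weighted sums natively. They do not cover translations that introduce atoms for partial sums, or solvers that learn linear inequalities.

## 2 Weighted knowledge bases, encodings and certificates

Fix $n\ge1$, the truth space $\mathcal C_n=\{0,\frac1n,\dots,1\}$, and thresholds $t_1<\dots<t_n$. The activation function is
$$\varphi(s)=\tfrac1n\,|\{v: s>t_v\}|.$$
The rounded logistic function has this form. Put $T=1+\max_v|t_v|$, and let $\ell\in(0,1]$ be at most every gap $t_{v+1}-t_v$. Then $\varphi$ takes each of its values on some interval $(t,t+\ell]$ with $|t|\le T$.

A *network KB* has input nodes $I_1,\dots,I_d$ (layer 0), hidden layers $1,\dots,L$ of $m$ nodes each, and an output node $\mathit{Out}$. Consecutive layers are fully connected. Nodes are concept names, and an edge of weight $w$ from $A$ to $H$ is the weighted inclusion $(\mathbf T(H)\sqsubseteq A,w)$. The output may have a bias $b$, given by $(\mathbf T(\mathit{Out})\sqsubseteq\top,b)$. The TBox and the ABox are empty.

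A *valuation* $e$ gives each node a degree in $\mathcal C_n$. It extends to $\sqcap,\sqcup,\neg$ by $\min$, $\max$ and $a\mapsto 1-a$. Let $\mathit{weight}_H(e)$ be the weighted sum of the degrees of the predecessors of $H$, plus the bias if there is one. The valuation is *coherent at* $H$ if $e(H)=\varphi(\mathit{weight}_H(e))$, and *coherent* if this holds at all non-input nodes. The $(n+1)^d$ coherent valuations are those realised in a canonical $\varphi$-coherent model.

For a query $\mathbf T(C)\sqsubseteq D\ge\alpha$, a valuation $e$ is a *witness* if $e(D)<e(C)$ and $e(D)<\alpha$. Its *score* is $(e(C),1)$ if it is a witness and $(e(C),0)$ otherwise. Scores are ordered lexicographically. Let $\mathit{opt}$ be the largest score of a coherent valuation. The query is entailed exactly when the second component of $\mathit{opt}$ is 0. All four encodings compute $\mathit{opt}$ by weak constraints. The query of the experiments is
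$$Q^*:\qquad \mathbf T(\mathit{Out})\sqsubseteq I_1\sqcup I_2\ \ge\tfrac12 .$$

**Definition 1 (Explanations and certificates).** A *box* is a product of non-empty subsets of $\mathcal C_n$. A box $B$ of valuations is a *$k$-explanation* if, for some set $J$ of at most $k$ hidden nodes, no valuation in $B$ is coherent at all nodes of $J\cup\{\mathit{Out}\}$. A *certificate* is a set of explanations covering every valuation whose score exceeds $\mathit{opt}$. The least size of a certificate made of $k$-explanations is $\mathit{cost}_k$.

A conjunction of literals over the atoms `eval` and `eval_ge` of the nodes describes a box. A solver also has a literal for each aggregate test $\mathit{weight}_H>t_v$, which we read as $H\ge v/n$. The encodings then produce three kinds of 1-explanations.

- A *propagator explanation* fixes all predecessors of a node $H$ and gives $H$ any degree other than the correct one.
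- An *order explanation* either has $H<v/n$, with $\mathit{weight}_H>t_v$ throughout the box, or has $H\ge v/n$, with $\mathit{weight}_H\le t_v$ throughout the box. (We read the order rules in Figure 3 of Alviano et al. as specified by their comment line.)
- A *base explanation* is an order explanation given by literals over the `eval` atoms of the predecessors, such that the aggregate satisfies the inequality under every truth assignment extending these literals. This includes assignments that give a predecessor several degrees, since the exactly-one condition is not part of the weight constraint.

Write $\mathit{cost}_{\rm prop}$, $\mathit{cost}_{\rm ord}$ and $\mathit{cost}_{\rm base}$ for the corresponding least certificate sizes. Two base explanations cover any propagator explanation. One propagator explanation for each input vector and non-input node excludes all incoherent valuations. Hence
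$$\mathit{cost}_1\le \mathit{cost}_{\rm ord}\le \mathit{cost}_{\rm base}\le2\,\mathit{cost}_{\rm prop}\le 2(Lm+1)(n+1)^d. \tag{1}$$

Call a solver *native* if it uses the constraints enforcing coherence only through the nogoods that they supply as reasons for propagations and conflicts. Everything else it derives must follow from these nogoods, the rest of the program, and its bounds on the objective. Heuristics, learning and restarts are unrestricted.

**Proposition 1.** *The nogoods supplied during a complete run of a native solver form a certificate.*

*Proof.* Suppose a valuation $e$ with score above $\mathit{opt}$ avoids them all. Give every atom the truth value determined by $e$, reading aggregate tests as above. This assignment satisfies the rest of the program, violates no supplied nogood, and improves on $\mathit{opt}$. So the solver cannot have proved optimality. ∎

Lower bounds on cost are therefore lower bounds on running time.

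## 3 An all-or-nothing lower bound for random networks

Fix $L\ge1$, $\kappa\ge1$, and a subgaussian distribution $\mu$ with mean zero and bounded density, such as $N(0,1)$ or the uniform distribution on $[-1,1]$. Let $d\le m\le d^\kappa$. The weights of the edges entering hidden nodes are drawn independently from $\mu$. Constants may depend on $n,\varphi,L,\kappa,\mu$. We write w.h.p. for "with probability tending to 1 as $d\to\infty$", and assume $d$ large throughout.

Let $\mathit{opt}^\circ\ge\mathit{opt}$ be the largest score of a valuation that is required to be coherent only at $\mathit{Out}$. It does not depend on the hidden weights. If $\mathit{opt}=\mathit{opt}^\circ$, explanations for $\mathit{Out}$ alone form a certificate. The main theorem covers the other case.

**Theorem 1 (Lower bound for random networks).** *There is a constant $c$ such that w.h.p. the hidden weights have the following property. Take any output weights and bias, and any query mentioning at most $\sqrt d$ nodes outside the last hidden layer. If $\mathit{opt}<\mathit{opt}^\circ$, then:*

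*(a) $\mathit{cost}_1\ge(n+1)^d\exp\big(-c\,d^{3/4}(\ln d)^{1/4}\big)$;*

*(b) if the query is $Q^*$, then for all $1\le k\le d/\ln d$,*
$$\mathit{cost}_k\ge\min\{(n+1)^d,2^m\}\,\exp\big(-c\,d^{3/4}(k\ln d)^{1/4}\big).$$

The idea is as follows. At most inputs, the weighted sum of a node is about $\sqrt d$ away from the thresholds, while its range has length of order $d$. An explanation can contain such inputs only near one of its corners, and so it contains few of them.

Consider one hidden layer. Let $p\in\{d,m\}$ be the size of the preceding layer, and let $w_1,\dots,w_m\in\mathbb R^p$ be the weight vectors. For $1\le k\le d/\ln d$ put
$$E_k(p)=p^{3/4}(k\ln d)^{1/4},$$
and note that $E_k(p)\ge k\ln d$.

**Lemma 1.** *W.h.p. every hidden layer satisfies the following, for some $W=\Theta(\sqrt{\ln d})$.*

*(R1) For all $j$ and $i$: $|w_{ji}|\le W$, $\ |\sum_iw_{ji}|=O(\sqrt{p\ln d})$, and $\|w_j\|_2^2=O(p)$.*

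*(R2) Let $k\le d/\ln d$ and $u=\sum_j\lambda_jw_j$, where $\|\lambda\|_2=1$ and $\lambda$ has at most $k$ non-zero entries. Then every interval of length $s$ contains $|u_i|$ for only $O(ps+k\ln d)$ indices $i$.*

*Proof.* (R1) follows from subgaussian tail bounds, Bernstein's inequality and a union bound.

For (R2), fix $k$. On each support of size $k$, take a net of the unit sphere with mesh $1/(pW\sqrt k)$. There are $d^{O(k)}$ net points in total. Under (R1), replacing $\lambda$ by a nearest net point on the same support changes each $u_i$ by at most $1/p$. It thus suffices to treat net points.

If independent variables have densities at most $\rho$, their linear combination with a unit coefficient vector has density at most $\sqrt2\rho$ (Rudelson and Vershynin 2015). So for fixed $\lambda$ the $u_i$ are independent with bounded density. Cover $[0,W\sqrt k]$ by $d^{O(1)}$ consecutive intervals of length $k\ln d/p$. The number of $|u_i|$ in one of them is binomial with mean $O(k\ln d)$. For a large constant $c'$, it exceeds $c'k\ln d$ with probability at most $2^{-c'k\ln d}$. Take a union bound over the intervals, the net points and $k$. Finally, an interval of length $s$ meets at most $ps/(k\ln d)+2$ of the covering intervals. ∎

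The rest of the proof uses only (R1) and (R2). Both survive changing each weight by at most $d^{-2\kappa}$, so the theorem also holds for weights rounded to $O(\log d)$ digits.

**Lemma 2.** *Let $u$ be as in (R2), let $X\subseteq\mathcal C_n^p$ be a box, and let $R=O(\sqrt{pk\ln d})$. At most $\exp(O(E_k(p)))$ points $x\in X$ satisfy $u\cdot x\ge\max_{y\in X}u\cdot y-R$.*

*Proof.* Let $z\in X$ attain the maximum. Since $X$ is a box, $u\cdot(z-x)=\sum_i|u_i||z_i-x_i|$ for all $x\in X$. For every $\theta>0$, the number of points in question is therefore at most
$$\sum_{x\in X}e^{\theta(R-u\cdot(z-x))}\le e^{\theta R}\prod_i\big(1+ne^{-\theta|u_i|/n}\big)\le\exp\Big(\theta R+n\sum_ie^{-\theta|u_i|/n}\Big).$$
Apply (R2) to consecutive intervals of length $n/\theta$ and sum the geometric series. This gives $\sum_ie^{-\theta|u_i|/n}=O(p/\theta+k\ln d)$. Now take $\theta=(p/(k\ln d))^{1/4}$. ∎

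Let $M=c_1\sqrt{p\ln d}$ for a large constant $c_1$. By (R1) and Hoeffding's inequality, every random vector $x\in[0,1]^p$ with independent coordinates satisfies
$$\Pr\big[\,|w_j\cdot(x-\mathbb Ex)|\le M/2\text{ for all }j\,\big]\ge\tfrac12. \tag{2}$$
Call $x\in\mathcal C_n^p$ *balanced* if $|w_j\cdot x|\le M$ for all $j$.

**Lemma 3.** *Let $J$ be a non-empty set of at most $k$ nodes of the layer, with prescribed degrees $(a_j)_{j\in J}$. Assume that all $a_j$ lie in $\{0,1\}$, or that $|J|=1$. Let $X=\prod_iS_i$ be a box in which no point $x$ has $\varphi(w_j\cdot x)=a_j$ for all $j\in J$. Then $X$ contains at most $\exp(O(E_k(p)))$ balanced points.*

*Proof.* **Degrees in $\{0,1\}$.** Put $\sigma_j=2a_j-1$. Suppose that some $y$ in the convex hull of $X$ has $\sigma_jw_j\cdot y>T+M$ for all $j\in J$. Round each $y_i$ independently to $\min S_i$ or $\max S_i$, preserving its mean. By (2), some outcome $x\in X$ has $\sigma_jw_j\cdot x>T$ for all $j\in J$. It produces the prescribed degrees, a contradiction.

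By the minimax theorem, there is thus a probability vector $\pi$ on $J$ such that $u'=\sum_j\pi_j\sigma_jw_j$ satisfies $u'\cdot y\le T+M$ on $X$. Every balanced $x$ has $u'\cdot x\ge-M$. Since $\|\pi\|_2\ge1/\sqrt k$, Lemma 2 applies with $u=u'/\|\pi\|_2$ and $R=\sqrt k\,(T+2M)$.

**One node.** Let $w$ be its weight vector. The sums $w\cdot x$, $x\in X$, avoid an interval $(t,t+\ell]$ with $|t|\le T$, but they may lie on both sides of it. If fewer than $p^{3/4}$ sets $S_i$ have more than one element, then $|X|\le(n+1)^{p^{3/4}}$ and we are done. Otherwise we show that the interval cannot lie deep inside the range of the sums.

Choose two elements in each such $S_i$, and call them *low* and *high* according to their contribution $w_ix_i$. By the pigeonhole principle, there are $\Omega(p^{3/4}/W)$ indices for which the two elements have the same distance $\delta\in[1/n,1]$ and the numbers $|w_i|$ lie in a common interval of length $\ell$. Sort these indices by $|w_i|$. By (R2) with $k=1$, the middle third spans a length $\Omega(p^{-1/4}/W)$.

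Pair an index $i$ from the lowest third with an index $i'$ from the highest third. Switching $(x_i,x_{i'})$ from (high, low) to (low, high) increases the sum by $\delta(|w_{i'}|-|w_i|)$. This increase is $\Omega(p^{-1/4}/W)$ and at most $\ell$. Hence $r=O(p^{1/4}W^2)$ disjoint pairs, switched one after another, give contributions
$$f_0<f_1<\dots<f_r,\qquad f_{i+1}-f_i\le\ell,\qquad f_r-f_0\ge W.$$
There are enough indices for this, because $r=o(p^{3/4}/W)$.

Move the unpaired coordinates, one at a time, from their least to their greatest contribution. This gives contributions $g_0\le\dots\le g_q$ with gaps at most $W$. The intervals $[f_0+g_j,\,f_r+g_j)$ therefore cover $[f_0+g_0,\,f_r+g_q)$. If $t$ lay in this range, some sum $f_i+g_j$ would lie in $(t,t+\ell]$, which is excluded.

The endpoints of the range are within $2rW\le M$ of the minimum and the maximum of $w\cdot x$ on $X$. So either $\min_Xw\cdot x\ge-T-M$ or $\max_Xw\cdot x\le T+M$. Lemma 2 applies with $u=-w$ or $u=w$, and $R=T+2M$. ∎

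*Proof of Theorem 1.* In case (a) put $k=1$. Let $e$ be coherent at $\mathit{Out}$ with score $\mathit{opt}^\circ$. In case (b) we choose $e$ with all hidden degrees in $\{0,1\}$: give degree 1 to the nodes with positive output weight, and degree 0 to all other hidden and input nodes.

For each layer $l=0,\dots,L-1$, of size $p$, define the *candidates* as the vectors in $\mathcal C_n^p$ that agree with $e$ on the nodes mentioned in the query. In case (b), candidates for hidden layers must also lie in $\{0,1\}^p$. There are at least $\beta^{p-\sqrt d}$ candidates, where $\beta$ is $n+1$ or $2$ accordingly. The mean of a uniformly random candidate equals $1/2$ in all but $\sqrt d$ coordinates. By (R1), its inner product with each weight vector of layer $l+1$ is at most $M/2$ in absolute value. By (2), at least half of the candidates are balanced.

Let $B$ be a $k$-explanation with node set $J$. Write $X_l$ for the projection of $B$ on layer $l$, and $J_l$ for the part of $J$ in that layer. Say that $B$ *blocks* a candidate $x\in X_l$ if some assignment of degrees to $J_{l+1}$ is produced by no $y\in X_l$ that agrees with $x$ on $J_l$. In case (b), only assignments with degrees in $\{0,1\}$ are considered. Nothing is blocked if $J_{l+1}$ is empty.

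There are at most $(n+1)^k$ ways to choose this assignment together with the values of $x$ on $J_l$. For each choice, the blocked candidates lie in a box to which Lemma 3 applies. So $B$ blocks at most $\exp(O(E_k(p)))$ balanced candidates.

Now let $N$ be a certificate. We claim that in some layer every candidate is blocked by a member of $N$. Otherwise, choose an unblocked candidate $x^l$ for each $l<L$. Let $e'$ consist of these vectors, together with the degrees of $e$ on layer $L$ and on $\mathit{Out}$. Its score is $\mathit{opt}^\circ>\mathit{opt}$, so it lies in some $B\in N$, with node set $J$.

Since $x^l$ is not blocked, some $y^l\in X_l$ agrees with $x^l$ on $J_l$ and produces on $J_{l+1}$ the degrees given by $e'$. Replace every $x^l$ by $y^l$. The resulting valuation is still in the box $B$. Its degrees on $J$, on layer $L$ and on $\mathit{Out}$ are unchanged. It is therefore coherent at all nodes of $J\cup\{\mathit{Out}\}$, contradicting Definition 1. This proves the claim.

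Consequently $|N|\ge\beta^p\exp(-O(E_k(p)))$ for some layer. For the input layer this is the required bound. For a hidden layer, fix a large constant $c'$. If $m\le c'd$, then $E_k(m)=O(E_k(d))$ and the bound follows. If $m>c'd$, then $E_k(m)\le m(d/m)^{1/4}$ gives $|N|\ge2^{m/2}\ge(n+1)^d$. ∎

For $Q^*$ the alternative has a simple form. Let $v_1,\dots,v_m$ be the output weights, and let
$$\bar a=\varphi\Big(b+\sum_j\max(v_j,0)\Big)$$
be the interval bound on the output. Then $\mathit{opt}^\circ=(\bar a,1)$ if $\bar a>0$, and $\mathit{opt}^\circ=(0,0)$ otherwise. Every valuation with a higher score lies in the box $\mathit{Out}>\bar a$.

**Corollary 1.** *W.h.p. the following holds for $Q^*$ and all output weights and biases. If $\bar a=0$, or if some coherent witness has output $\bar a$, then $\mathit{cost}_{\rm ord}\le1$. In every other case, including whenever $\bar a>0$ and $Q^*$ is entailed, all four costs in (1) are $(n+1)^{d-o(d)}$.*

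The second case arises for a wide range of output scales. Suppose $t_n>0$, $b=0$, and the output weights are independent $N(0,\tau^2)$ with
$$\frac{3t_n}{m}<\tau<\frac{t_n}{2\sqrt{md\ln(n+1)}}.$$
This range is non-empty once $m/d$ exceeds a constant. By the law of large numbers, $\bar a=1$ w.h.p. By the Gaussian tail bound, each input gives output 1 with probability at most $(n+1)^{-2d}$, so w.h.p. none does.

## 4 Tightness of the lower bound

The networks of Alviano et al. have $5d$ nodes, including $d$ inputs and two hidden layers. We model them by $L=2$ and $m=2d$. Both sides of the alternative occur for this architecture.

**Theorem 2 (Tightness for two hidden layers).** *Let $n\ge3$, $L=2$ and $m=2d$. Let all edge weights be independent $N(0,1)$, and let the query be $Q^*$.*

*(a) If $b=0$, then w.h.p. $Q^*$ is not entailed and the empty set is a certificate.*

*(b) There are constants $\gamma,c,c'>0$ such that, if $b=-\gamma d$, then w.h.p. $Q^*$ is entailed and*
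$$(n+1)^de^{-c\,d^{3/4}(\ln d)^{1/4}}\le \mathit{cost}_1\le \mathit{cost}_{\rm ord}\le(n+1)^de^{-c'd^{3/4}}.$$

*Proof of (a).* Fix $r$. Take $r$ inputs in $\{0,1\}^d$ with disjoint supports of size $\lfloor(d-2)/r\rfloor$ that avoid $I_1$ and $I_2$. At a first-layer node, their weighted sums are independent centred Gaussians with variance tending to infinity. So the Gram matrix of the $r$ first-layer vectors, divided by $2d$, converges in probability to the matrix with diagonal entries $1/2$ and other entries $1/4$.

Given the first layer, the sums at a second-layer node are Gaussian, with variances tending to infinity and correlations tending to $1/2$. Two centred Gaussians of correlation $1/2$ are both positive with probability $1/3$. The limiting Gram matrix of the second layer thus has entries $1/2$ and $1/3$.

The output sums, divided by $\sqrt d$, therefore converge jointly in distribution to $\sqrt{2/3}\,Z_0+\sqrt{1/3}\,Z_i$ for $i=1,\dots,r$, where the $Z_i$ are independent standard Gaussians. The probability that one of these is positive tends to 1 as $r$ grows. So w.h.p. some coherent valuation has the greatest possible score $(1,1)$. ∎

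*Proof of (b).* We confine the first hidden layer to a set $P$ of at most $3.5^d$ vectors, and then show that all of them give output 0.

**Confining the first layer.** Choose $\varepsilon>0$ such that Hamming balls of radius $\varepsilon d$ in $\mathcal C_n^{2d}$ have at most $1.01^d$ points. Call an input *sparse* if it has fewer than $\varepsilon d$ non-zero coordinates. There are at most $1.01^d$ sparse inputs, and all other inputs have $\|x\|_2\ge\sqrt{\varepsilon d}/n$.

For a small constant $\delta\in(0,1)$, call a first-layer node $j$ *critical* at $x$ if $|w_j\cdot x|\le2\delta\sqrt d$. A non-sparse input has at least $\varepsilon d$ critical nodes with probability at most $4^d(2\delta n/\sqrt\varepsilon)^{\varepsilon d}$. Choose $\delta$ to make this at most $(2n+2)^{-d}$. Then w.h.p. every non-sparse input has fewer than $\varepsilon d$ critical nodes.

By Chernoff's bound, w.h.p. each first-layer node $j$ has a set $F_j$ of $\lfloor\delta d^{3/4}/2\rfloor$ inputs with $|w_{ji}|\le\delta d^{-1/4}$. Changing these inputs moves its sum by at most $\delta\sqrt d$. Hence, if $j$ is not critical at $x$, the coordinates outside $F_j$ force its degree to be 1 or 0, according to the sign of $w_j\cdot x$.

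Take one order explanation for each $j$ and each assignment outside $F_j$ that forces degree 0 or 1. Add order explanations that determine the first layer at every sparse input. The total number is at most
$$2d\,(n+1)^{d-\lfloor\delta d^{3/4}/2\rfloor}+4d\cdot1.01^d. \tag{3}$$
Call the vector $(\mathbf 1[w_j\cdot x>0])_j$ the *sign pattern* of a non-zero input $x$. Let $P$ consist of the vectors within Hamming distance $\varepsilon d$ of a sign pattern, together with the first-layer vectors of sparse inputs. A valuation avoiding the explanations above has its first hidden layer in $P$.

**The size of $P$.** The $3d$ hyperplanes $w_j\cdot x=0$ and $x_i=0$ divide $\mathbb R^d$ into at most
$$2\sum_{i<d}\binom{3d-1}{i}\le(27/4)^d$$
regions (Cover 1965). The distribution of the weights is invariant under changing the signs of input coordinates. So the expected number of regions in the positive orthant is at most $(27/8)^d$, and w.h.p. there are at most $3.4^d$. Almost surely $w_j\cdot x\ne0$ for all $j$ and all non-zero inputs, so every sign pattern belongs to one of these regions. Thus $|P|\le3.5^d$.

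Add order explanations that determine the second layer and the output for each vector of $P$. At most $2(2d+1)\,3.5^d$ are needed. Since $n+1\ge4$, their number together with (3) is at most $(n+1)^de^{-c'd^{3/4}}$.

**The output.** The at most $3.5^d$ resulting second-layer vectors $h$ are independent of the output weights $v$. For a fixed $h$, put
$$G=\sum_j\big(\max(v_j,0)-v_jh_j\big).$$
The summands are independent and non-negative. For one of the two signs of $v_j$, the $j$th summand is at least $|v_j|/2$. Hence $\mathbb Ee^{-\lambda G}\le0.51^{2d}$ for a large constant $\lambda$, and $\Pr[G\le\eta d]\le0.27^d$ for a small constant $\eta>0$. Since $3.5\cdot0.27<1$, w.h.p. $G>\eta d$ for all these vectors.

Also, w.h.p. $\sum_j\max(v_j,0)=(\sqrt{2/\pi}+o(1))d$. Take $\gamma=\sqrt{2/\pi}-\eta/2$. Then $\bar a=1$, while every valuation avoiding our explanations has output 0. This includes all coherent valuations. So $\mathit{opt}=(0,0)$, and $Q^*$ is entailed because $\mathit{Out}$ has no typical elements. Every higher score requires a positive output, so the explanations form a certificate. The lower bound is Theorem 1(a). ∎

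The upper bound shows that the exponent $3/4$ in Theorem 1(a) cannot be lowered. It bounds the number of explanations, and does not assert that a solver achieves the same saving in running time.

## 5 Separating the encodings

By (1), base explanations are at least as strong as propagator explanations up to a factor 2, and order explanations are at least as strong as base explanations. Both gains can be exponential.

**Theorem 3 (Strict hierarchy of encodings).** *Let $n\ge3$, $t_n>0$, and let $d$ be large. For the query $Q^*$ there are two network KBs, each with no hidden layer and with equal positive weights, such that:*

*(a) the first has $\mathit{cost}_{\rm base}=1$ and $\mathit{cost}_{\rm prop}=(n+1)^d$;*

*(b) the second has $\mathit{cost}_{\rm ord}=1$ and $\mathit{cost}_{\rm base}\ge\big(\frac{n+2}4\big)^d$.*

*Proof.* Let $b=0$ and $x^*=(0,0,1,\dots,1)$.

(a) Let $t_v$ be the least positive threshold, and give all edges weight $t_v/(nd)$. Every input has sum at most $t_v$, and $x^*$ has sum in $(0,t_v]$. Thus $x^*$ is optimal, and the valuations with higher score are exactly those with $\mathit{Out}\ge v/n$. Even with all `eval` atoms true, the aggregate is $t_v(n+1)/(2n)\le t_v$. So one base explanation suffices. A propagator explanation fixes the input, so exactly one is needed for each input.

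(b) Give all edges weight $t_n/d$. Every input has sum at most $t_n$, and $x^*$ has sum in $(t_{n-1},t_n]$. The valuations with score above $\mathit{opt}$ are exactly those with $\mathit{Out}=1$, and one order explanation covers them.

Consider a base explanation containing such a valuation. It must bound the aggregate from above by a threshold, and hence by $t_n$. Let $S_i$ be the set of degrees of $I_i$ whose atoms it does not declare false. Making all these atoms true gives $\sum_i\sum_{a\in S_i}a\le d$.

Put $j=\lfloor(n+1)/2\rfloor$ and $U=\{j/n,\dots,1\}$. Then $\sum_i|S_i\cap U|\le dn/j$. By the inequality of arithmetic and geometric means, the explanation covers at most $(n/j)^d$ of the $(n+1-j)^d$ inputs in $U^d$. So at least
$$\Big(\frac{j(n+1-j)}n\Big)^d\ge\Big(\frac{n+2}4\Big)^d$$
explanations are needed. ∎

For the rounded logistic function with ten degrees and 80 inputs, part (b) gives more than $10^{35}$ base explanations, against one order explanation.

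## 6 Related Work

The finitely-valued semantics and its first ASP encoding are due to Giordano and Theseider Dupré (2022). The encodings and the benchmark studied here are those of the 2023 preprint of Alviano et al. Worst-case complexity results for quantised networks are given by Alsmann, Lange and Sälzer (2026). Soltanalian (2026) shows, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that exact verification stays hard for random perturbations of adversarially chosen ReLU networks. These results cover all algorithms, but rely on constructed instances. Theorem 1 covers a class of solvers, and holds unconditionally for almost all hidden weights.

Counting the nogoods supplied by a propagator is an established method. The closest work is that of Bomanson and Janhunen (2020). Their complete propagator call histories correspond to our certificates, and they prove an exponential bound for optimisation over a family of cardinality programs. Hadarean, Horn and King (2015) bound the number of theory conflicts in DPLL(T) in a similar way, for a constructed concurrency problem. To our knowledge, it is new that on random networks a bound of this kind reaches almost the whole search space, applies to all short queries at once, and extends to joint propagation of many nodes.

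The order encoding is due to Tamura et al. (2009), and Petke and Jeavons (2011) analyse its advantages on tractable constraint classes. Theorem 3 concerns the particular aggregates used for $\varphi$-coherence. Several tools in Section 3 are classical. Lemma 2 is the generating-function estimate used for integer partitions. Lemma 3 uses randomised rounding, and a pairing of nearby weights in the spirit of Karmarkar and Karp (1982).

## 7 Conclusions

On the random networks considered here, a native solver running any of the four encodings can finish the query $Q^*$ in two ways. Either the interval bound at the output already proves optimality, or the solver generates almost as many nogoods as there are inputs. No stronger propagator for single nodes changes this.

This is consistent with the reported success rates, which hardly vary between 20 and 80 inputs. Our results are asymptotic, however, and the preprint does not specify its weight distribution, so they are not claims about those particular runs.

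Joint propagation gives small certificates only when it spans a large part of the network. For the hard instances of Theorem 2(b), Theorem 1(b) gives $\mathit{cost}_k\ge4^{d-o(d)}$ whenever $k=o(d/\ln d)$, whereas $\mathit{cost}_{4d}=1$. Atoms for partial sums offer another route, and Bomanson and Janhunen (2020) show that auxiliary atoms can bring exponential savings on other programs. Whether they can do so on random fully connected networks is left open.

## References

- Alsmann, E., Lange, M. and Sälzer, M. 2026. The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537.
- Alviano, M., Giordano, L. and Theseider Dupré, D. 2023. Complexity and scalability of defeasible reasoning in many-valued weighted knowledge bases with typicality. arXiv:2303.04534. Journal version: *J. Log. Comput.* 34(8), 1469–1499, 2024.
- Bomanson, J. and Janhunen, T. 2020. Boosting answer set optimization with weighted comparator networks. *Theory Pract. Log. Program.* 20. arXiv:2003.03332.
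- Cover, T. M. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Giordano, L. and Theseider Dupré, D. 2022. An ASP approach for reasoning on neural networks under a finitely many-valued semantics for weighted conditional knowledge bases. *Theory Pract. Log. Program.* 22. arXiv:2202.01123.
- Hadarean, L., Horn, A. and King, T. 2015. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.
- Karmarkar, N. and Karp, R. M. 1982. The differencing method of set partitioning. Technical report, University of California, Berkeley.
- Petke, J. and Jeavons, P. 2011. The order encoding: from tractable CSP to tractable SAT. In *SAT 2011*.
- Rudelson, M. and Vershynin, R. 2015. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015(19).
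- Soltanalian, M. 2026. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
- Tamura, N., Taga, A., Kitagawa, S. and Banbara, M. 2009. Compiling finite linear CSP into SAT. *Constraints* 14.
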